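\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Hsp}{H_{\mathrm{sp}}}
\DeclareMathOperator{\reach}{reach}

\title{Minimum Weight Metric Matching on Massive Datasets\\ in $O(\log\log n)$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hajiaghayi and Knittel build balanced cluster hierarchies by repeatedly matching clusters. When edge weights are distances, their guarantee rests on a conjecture: that minimum weight $k$-sized matching has a $(1+\eps)$-approximation in the Massively Parallel Computation (MPC) model with $\Ot(n)$ machine space.

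We prove the conjecture for every metric and every $k$. For constant $\eps$ the algorithm takes $O(\log\log n)$ rounds, and any asymptotic improvement would carry over to approximate maximum cardinality matching. The algorithm reduces the problem to $\mathrm{poly}(1/\eps)$ batches of unweighted maximal matching computations, a number that does not grow with $n$ or with the number of distance scales. It produces one graph with $\Ot(n)$ edges that preserves the optimum for all $k$ at once. The same reduction gives a $(1+\eps)$-approximation in a constant number of semi-streaming passes.
\end{abstract}

\section{Introduction}

A simple way to build a balanced hierarchical clustering is to pair up the data points, then pair up the pairs, and so on. This is the Matching Affinity Clustering algorithm of Hajiaghayi and Knittel~\cite{HK}. For similarity weights, each level is a maximum weight matching, which MPC algorithms approximate in $O(\log\log n)$ rounds. For distances, each level is a minimum weight matching of a prescribed size. Hajiaghayi and Knittel had no algorithm for this step. By analogy with the $O(\log\log n)$-round algorithms of~\cite{GGKMR,BHH}, they conjectured that a $(1+\eps)$-approximation exists~\cite[Conjecture~1]{HK}.

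The two problems behave differently. A maximum matching algorithm may give up on an $\eps$ fraction of the solution, so short augmenting paths suffice. In a minimum perfect matching, the last two points may account for half of the weight, and the cheapest way to match them may change every other edge. Short edges thus affect the choice of long ones, and treating the distance scales in order takes logarithmically many stages.

The printed conjecture does not specify a round bound. We ask for four properties.
\begin{enumerate}
\item \textbf{Accuracy}. The error is an $\eps$ fraction of the optimum, however small the optimum is compared with the diameter or the minimum spanning tree.
\item \textbf{Generality}. The distances form an arbitrary metric, with no bound on dimension.
\item \textbf{Exact size}. The matching has exactly $k$ edges, for any requested $k$.
\item \textbf{Scalability}. Machine space is nearly linear in the number of points, total space is nearly linear in the input, and the round bound is that of maximum matching.
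\end{enumerate}

\subsection{Related Work}

Minimum weight perfect matching can be solved exactly in $\Ot(m\sqrt n\log W)$ sequential time~\cite{GT}, and Goemans and Williamson~\cite{GW} gave a faster $2$-approximation for metrics. For polynomially bounded weights the problem is in RNC~\cite{MVV}. Simulating that algorithm takes polylogarithmically many rounds and a large polynomial total space. For transshipment, the bipartite analogue of our problem, Becker et al.~\cite{BFKL} obtain a $(1+\eps)$-approximation in polylogarithmically many rounds or passes. Oh and Shin~\cite{OS} approximate metric spanning trees in constantly many MPC rounds, with the same input format as ours. We know of no published $(1+\eps)$-approximation for minimum perfect matching in general metrics with $\Ot(n)$ space and $o(\log n)$ rounds or passes.

On the maximization side, $O(\log\log n)$ rounds suffice for approximate maximum matching~\cite{GGKMR}, its weighted version~\cite{GKMS}, and maximal matching~\cite{BHH}. Applying these results to the weights $W-d(u,v)$ only gives additive error $\eps nW$.

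We borrow several ideas. Ahn and Guha~\cite{AG} and Assadi~\cite{As} solve maximum matching on a sparse graph and use dual information to choose further edges. It is standard in that setting that large odd sets can be neglected, and Lemma~\ref{lem:dual} is a metric version of this. We also use prize-collecting clustering~\cite{BHM}, the filtering argument of~\cite{LMSV}, and online gradient ascent~\cite{Zi}. Lemma~\ref{lem:pack} is in the spirit of Jones's traveling salesman theorem~\cite{Jo}, although its proof is elementary.

\subsection{Our contributions}

The input is the distance matrix of an $n$-point metric, with positive integer distances at most $W=n^{O(1)}$. Let $\OPT_k$ be the minimum weight of a matching with exactly $k$ edges. We take $1/n\le\eps<1$, and $\Ot$ hides factors polynomial in $\log n$ and $1/\eps$.

\begin{theorem}\label{thm:main}
There is an MPC algorithm that, for any $k\le n/2$, finds whp a matching with exactly $k$ edges and weight at most $(1+\eps)\OPT_k$. It uses $O(\eps^{-21}\log\log n)$ rounds, $\Ot(n)$ machine space, $\Ot(n^2)$ total space, and polynomial local computation.
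\end{theorem}

This follows from a \textbf{reduction to maximal matching}. For a graph $H$ on the points, whose edges have their metric lengths, let $d_H$ be the shortest path distance. A \emph{batch} consists of $\Ot(1)$ computations that run in parallel.

\begin{theorem}\label{thm:sparse}
One can compute whp a graph $H$ with $\Ot(n)$ edges such that, for every $k\le n/2$, some $k$ disjoint pairs of points have total $d_H$-distance at most $(1+\eps)\OPT_k$. This takes
\begin{itemize}
\item in MPC, $O(\eps^{-21})$ rounds plus $O(\eps^{-21})$ batches of maximal matching computations on graphs with $\Ot(n)$ vertices;
\item in a stream that lists the distances in any order, $O(\eps^{-21})$ passes and $\Ot(n)$ space.
\end{itemize}
\end{theorem}

Conversely, approximate maximum matching reduces to our problem (Section~\ref{sec:compare}). Theorem~\ref{thm:main} also removes the assumption from the \textbf{hierarchical clustering} result of~\cite{HK} for metric data (Section~\ref{sec:mac}).

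We need the triangle inequality, and we make no claim for arbitrary weights. With weights $1$ and $n^2$, even a $2$-approximation would decide exactly whether a graph has a perfect matching. We have not optimized the dependence on $\eps$.

The proof treats all scales at once. At each scale we round the relevant points to a net. Where the net is sparse, we store all its short edges. Where it is dense, we replace the missing edges by a price at each endpoint. The main geometric fact is that the dense net points, weighted by their scales and summed over \emph{all} scales, have total weight only $\mathrm{poly}(1/\eps)$ times the optimum. Good prices can therefore be learned in $\mathrm{poly}(1/\eps)$ gradient steps.

\section{Background}

\subsection{Preliminaries}

The metric is $(V,d)$. A matching is any set of disjoint pairs of points. For a set $F$ of pairs, $w(F)$ is its total length under $d$, and $d_H(F)\ge w(F)$ is its total length under $d_H$. ``Whp'' means with probability $1-n^{-c}$ for any desired constant $c$. We assume that $1/\eps$ is a sufficiently large integer, prove a ratio of $1+O(\eps)$, and rescale at the end.

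For an even set $T$ of vertices, a \emph{$T$-join} is an edge set whose odd-degree vertices are exactly $T$. It contains edge-disjoint paths that pair up $T$. We use two known results.

\begin{fact}[Edmonds and Johnson~\cite{EJ}; see {\cite[Ch.~29]{Sch}}]\label{f:tree}
Let $G$ be a connected graph with nonnegative edge lengths, and let $T$ be an even vertex set. There are a tree $\mathcal T$ with nonnegative edge lengths and a map $\pi:V(G)\to V(\mathcal T)$ such that:
\begin{itemize}
\item $d_{\mathcal T}(\pi(u),\pi(v))$ is at most the length of $uv$, for every edge $uv$ of $G$;
\item every tree edge has an odd number of vertices of $T$ mapped to each of its sides;
\item the total length of $\mathcal T$ equals the minimum length of a $T$-join.
\end{itemize}
\end{fact}

This is the tree representation of an optimal cross-free fractional packing of $T$-cuts.

\begin{fact}[Prize-collecting clustering; Bateni, Hajiaghayi and Marx~\cite{BHM}]\label{f:pc}
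Given a graph with nonnegative edge lengths and vertex potentials $\phi_v\ge0$, one can find in polynomial time a forest of length at most $2\sum_v\phi_v$ with the following property. For every subgraph $F$ there is a vertex set $Q$, with $\sum_{v\in Q}\phi_v$ at most the length of $F$, such that any two vertices outside $Q$ that are connected in $F$ are connected in the forest.
\end{fact}

\subsection{Optimization functions}\label{sec:cost}

We first replace the size constraint by a penalty. Fix a penalty $\lambda>0$ and a budget $B>0$. The final algorithm tries a geometric grid of both in parallel.

\begin{definition}
The \textbf{cost} of a matching $M$, and the best cost available in a graph $H$, are
\[
c(M)=w(M)+\tfrac\lambda2(n-2|M|),\qquad
\tau(H)=\min_M\Big(d_H(M)+\tfrac\lambda2(n-2|M|)\Big).
\]
\end{definition}

Join a new root vertex to every point by an edge of length $\lambda/2$. Let $T$ be $V$, together with the root if $n$ is odd. Then $\tau(H)$ is the minimum length of a $T$-join in $H$ with the root added.

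We seek a sparse $H$ with $\tau(H)\le c(M)+O(\eps)B$ for every matching $M$ of weight at most $B$. The error must be measured against $B$, since the penalty term may be much larger.

\begin{definition}
A matching $M'$ is a \textbf{$\delta$-substitute} for $M$ if $|M'|\le|M|$ and $c(M')\le c(M)+\delta B$.
\end{definition}

A $\delta$-substitute also satisfies $w(M')\le w(M)+\delta B$.

\subsection{Massively Parallel Computation (MPC)}\label{sec:mpc}

Each machine stores $\Ot(n)$ words, and sends and receives $\Ot(n)$ words per round. We place each row of the matrix on one machine. A \emph{coordinator} holds all sparse graphs. It can compute minimum $T$-joins, and minimum $d_H$-matchings of every size, in polynomial time and $\Ot(n)$ space, by running Edmonds' algorithm and recomputing distances when needed.

The coordinator can broadcast $\Ot(n)$ words in two rounds: it sends one piece to each machine, which forwards that piece to all others. In a \emph{scan}, it broadcasts a rule for selecting pairs. It then collects either all selected pairs, if there are $\Ot(n)$, or the $\Ot(1)$ shortest or longest selected pairs at each point. A scan takes $O(1)$ rounds or one streaming pass.

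\begin{fact}[Thorup and Zwick~\cite{TZ}]\label{f:sp}
Let $h=\lceil\log_2n\rceil$ and $V=S_0\supseteq\dots\supseteq S_h=\emptyset$, where for $0<i<h$ the set $S_i$ keeps each point of $S_{i-1}$ with probability $1/2$. For each $i<h$, join every point $v$ to its nearest point of $S_i$, and to all points of $S_i$ strictly closer to $v$ than $S_{i+1}$ is. The resulting graph $\Hsp$ has $\Ot(n)$ edges whp, and $d_{\Hsp}\le\alpha d$ for $\alpha=2h-1$.
\end{fact}

Building $\Hsp$ takes two scans.

\begin{fact}[Cambus, Kuhn, Pai and Uitto~\cite{CKPU}]\label{f:rule}
A $2$-ruling set of an $n$-vertex graph, meaning an independent set within two hops of every vertex, can be found whp in $O(1)$ MPC rounds or $O(1)$ passes with $\Ot(n)$ space.
\end{fact}

\begin{fact}[Behnezhad, Hajiaghayi and Harris~\cite{BHH}]\label{f:mm}
A maximal matching of an $n$-vertex graph can be found whp in $O(\log\log n)$ MPC rounds with $O(n)$ machine space.
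\end{fact}

Both MPC algorithms use nearly linear total space. In a stream, the greedy algorithm finds a maximal matching in one pass.

\section{Finding a light supporting graph}

Our first task is to decide which points may need long matching edges. We record this in a graph $Z$ of small total weight.

\begin{definition}
A graph \textbf{links} an edge $uv$ if $u$ and $v$ lie in the same component. Let $\reach_Z(v)$ be the largest $d$-distance from $v$ to a point in its component of $Z$. The graph $Z$ \textbf{supports} $uv$ if $\reach_Z(u)$ and $\reach_Z(v)$ are both at least $d(u,v)/2$. A graph links or supports a matching if it does so for every edge.
\end{definition}

A linked edge is supported. In Algorithm~1, Step~3 handles the points covered by a rough solution. Steps~4--6 handle the uncovered points, which may be most of $V$ when $k$ is small.

\medskip\noindent\textbf{Algorithm 1:} \textsc{Support}$(H,\beta)$.
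\begin{enumerate}
\item Let $M_1$ be a largest matching with $d_H(M_1)\le\beta B$. On the points it misses, let $M_2$ be a maximal matching among the pairs at distance at most $(1-\eps)\lambda$. Put $R=M_1\cup M_2$.
\item If $\eps\lambda|M_2|\ge\beta B$, return the matching $R$. Otherwise let $U$ be the set of points missed by $R$.
\item Set $\phi_v=0$ on $U$, and $\phi_a=\phi_{a'}=3\beta\eps^{-2}d(a,a')$ for $aa'\in R$. Apply Fact~\ref{f:pc} to $H\cup R$. Let $Z_0$ be the resulting forest together with $R$, and set $Z=Z_0$.
\item For each component $K$ of $Z_0$, and each $v\in U$ outside $K$ with $d(v,K)\le\min\{\lambda/8,\,w(K)/\eps\}$, add to $Z$ a shortest edge from $v$ to $K$.
\item In each component $K$ of $Z_0$ with $w(K)\ge\eps\lambda/8$, choose at most $10w(K)/(\eps\lambda)$ points so that each $u\in K$ is within $\eps\lambda$ of a chosen point $x(u)\in K$. Let $X$ be the set of chosen points and $b=\lceil\beta/\eps^2\rceil$. Form a bipartite graph between $X\times[1/\eps+1]\times[b]$ and $U$, joining $(x,j,i)$ to $v$ if $d(x,v)\le j\eps\lambda$. Find a maximal matching, and let $Y$ be the set of points of $U$ that it covers.
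\item For each $v\in X\cup Y$, add to $Z$ an edge from $v$ to a farthest point within distance $2\lambda$ of $v$, if there is one. Return $Z$.
\end{enumerate}

\begin{lemma}\label{lem:support}
Let $H$ have $\Ot(n)$ edges and let $1\le\beta=O(\log n)$. Algorithm~1 uses $O(1)$ scans and two maximal matchings. If it returns a graph $Z$, then $Z$ has $O(n)$ edges and $w(Z)=O(\beta^3\eps^{-7})B$. Moreover, let $M$ be any matching with $w(M)\le2B$ that is linked by a subgraph of $H$ of weight at most $\beta B$.
\begin{itemize}
\item If the algorithm returns $R$, then $c(R)\le c(M)$.
\item If it returns $Z$, then $Z$ supports an $O(\eps)$-substitute for $M$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:support}. We will use the lemma twice, first with $\beta=\alpha$ and then with $\beta=7$.

\section{Bounds on a price-based matching algorithm}

The proofs of the lemmas and theorems in this section are in Appendices~\ref{app:base} and~\ref{app:price}.

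\subsection{The base graph}

Let $Z$ be a graph returned by Algorithm~1. Put $D=\lceil(\eps^{-1}\log n)^C\rceil$ for a sufficiently large constant $C$. The \emph{scales} are $r=1,2,4,\dots,2^{\lceil\log_2W\rceil}$, and there are $L=O(\log n)$ of them. An edge has scale $r$ if its length lies in $(r/2,r]$.

A point $v$ is \emph{active} at scale $r$ if $\reach_Z(v)\ge r/4$. Both ends of a supported edge are active at its scale. Let $N_r$ be a $2$-ruling set of the graph joining active points at distance at most $\eps r$. Points of $N_r$ are more than $\eps r$ apart, and each active point has a \emph{representative} in $N_r$ within distance $2\eps r$.

\begin{definition}
The \textbf{base graph} $H(Z)$ contains $\Hsp$. For each scale $r$, it also joins every active point to its representative, and every point of $N_r$ to its $D$ nearest other points of $N_r$ (or to all of them, if there are fewer).

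A point $p\in N_r$ is a \textbf{port} if the distance $\rho_p$ to its $D$th nearest other point of $N_r$ is at most $2r$. Ports at different scales count as different, and $r_p$ is the scale of $p$. A pair $p,q\in N_r$ is \textbf{hidden} if $d(p,q)\le2r$ and $pq\notin H(Z)$.
\end{definition}

Both members of a hidden pair are ports, and
\begin{equation}\label{eq:hidden}
\rho_p,\rho_q\le d(p,q).
\end{equation}

At each scale that has ports, the greedy hitting set algorithm selects $O(|N_r|\log n/D)$ \emph{hubs} in $N_r$ so that every port $p$ has a hub $h(p)$ among its $D$ nearest neighbors. Call two hubs of scale $r$ adjacent if their distance in $\Hsp$ is at most $6\alpha r$. The components of this adjacency graph are the \emph{classes}, and a port belongs to the class of its hub. The hubs of a hidden pair are within distance $6r$, so both ports lie in the same class. Choose a spanning tree on the hubs of each class and replace its edges by shortest paths of $\Hsp$. These paths form the \emph{backbone}.

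\begin{lemma}\label{lem:base}
The graph $H(Z)$ has $\Ot(n)$ edges. The backbone paths have total length at most $\eps B$. Every matching of weight at most $2B$ that is supported by $Z$ is linked by a subgraph of $H(Z)$ of weight at most $7B$.
\end{lemma}

Let $\Psi=\sum_pr_p$, summed over the ports of all scales. Bounding each scale separately would put a factor $L$ in $\Psi$, and hence a factor $L^2$ in the number of rounds. The next lemma avoids this.

\begin{lemma}\label{lem:pack}
$\Psi=O(\eps^{-1}\log(1/\eps))\,w(Z)$.
\end{lemma}

\subsection{The algorithm}

A \emph{price vector} $y$ gives each port a price $y_p\in[0,\rho_p]$. The graph $H^y$ consists of $H$, the root, and one new vertex for each class. Each port $p$ contributes a \emph{port edge} of length $y_p$ from its point to its class vertex. The terminal set $T$ is unchanged. Thus a $T$-join can imitate a hidden pair $pq$ at price $y_p+y_q$.

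\medskip\noindent\textbf{Algorithm 2:} \textsc{Sparsify}$(\lambda,B)$.
\begin{enumerate}
\item Compute $Z'=\textsc{Support}(\Hsp,\alpha)$ and then $Z=\textsc{Support}(H(Z'),7)$. If either call returns a matching $R$, return $\Hsp\cup R$.
\item Let $H_1=H(Z)$, with its ports, hidden pairs and classes. Set $y^1=0$, $\kappa=16/\eps$ and $I=\lceil1+2\kappa\Psi/(\eps B)\rceil^2$.
\item For $t=1,\dots,I$:
\begin{enumerate}
\item Let $\Gamma_t$ be the graph on the ports formed by the hidden pairs with $y^t_p+y^t_q>d(p,q)+\eps r_p$.
\item Give each edge of $\Gamma_t$ one of $D$ colors, independently and uniformly. Find a maximal matching in each color, and let $A_t$ be their union. A port is \emph{saturated} if its degree in $A_t$ exceeds $D/4$.
\item Let $E_t$ be the set of edges of $\Gamma_t$ with no saturated end. Put $H_{t+1}=H_t\cup A_t\cup E_t$.
\item Find a minimum $T$-join $J_t$ of $H_{t+1}^{y^t}$. Let $\ell_y(J_t)$ be its length under prices $y$, and define the affine function
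\[
f_t(y)=\ell_y(J_t)-\frac\kappa D\sum_{pq\in A_t}\big(y_p+y_q-d(p,q)\big).
\]
\item Let $y^{t+1}_p$ be the point of $[0,\rho_p]$ nearest to $y^t_p+\frac{\rho_p}{\kappa\sqrt I}\cdot\frac{\partial f_t}{\partial y_p}$.
\end{enumerate}
\item Return $H_{I+1}$.
\end{enumerate}

A price is pushed up when the join uses the port, and pushed down when many real edges at the port are cheaper than their prices.

\subsection{Weight approximation}

First, the graph stays sparse.

\begin{lemma}\label{lem:filter}
In each iteration, $|A_t|+|E_t|=O(nLD)$ with probability at least $1-2^{-n}$.
\end{lemma}

The next two lemmas bound $f_t$ from above at the current prices, and from below at one fixed price vector. The algorithm does not need to know that vector.

\begin{lemma}\label{lem:primal}
If $Z$ supports $M$, then $f_t(y^t)\le c(M)+18\eps\,w(M)$ for all $t$.
\end{lemma}

\begin{lemma}\label{lem:dual}
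There is a price vector $y^*$ such that $f_t(y^*)\ge\tau(H_{I+1})-3\eps B$ for all $t$.
\end{lemma}

On average, gradient ascent does almost as well as any fixed vector. This gives the guarantee sought in Section~\ref{sec:cost}.

\begin{lemma}\label{lem:lag}
Algorithm~2 has $I=O(\eps^{-21})$ iterations. Its output $H$ satisfies $\tau(H)\le c(M)+O(\eps)B$ for every matching $M$ with $w(M)\le B$.
\end{lemma}

Theorems~\ref{thm:main} and~\ref{thm:sparse} follow by taking the union of the outputs over a grid of pairs $(\lambda,B)$, because the minimum weight of a $k$-sized matching is convex in $k$.

\subsection{Round comparison to maximum matching}\label{sec:compare}

Given an unweighted graph with maximum matching size $m^*$, put adjacent vertices at distance $1$ and all other pairs at distance $2$. For $k\le m^*$ we have $\OPT_k=k$, so a $(1+\eps)$-approximate solution contains at least $(1-\eps)k$ edges of the graph. Trying all $k=\lceil(1+\eps)^i\rceil$ in parallel gives a matching of size at least $(1-2\eps)m^*$.

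For constant $\eps$ and with the space bounds of Theorem~\ref{thm:main}, the round complexity of our problem therefore lies between those of approximate maximum matching and maximal matching, up to constant factors.

\section{Matching Affinity Clustering approximation bounds}\label{sec:mac}

The \emph{value} of a hierarchy is the sum, over pairs $u,v$, of $d(u,v)$ times the size of the smallest cluster containing both. Average distances between disjoint clusters satisfy the triangle inequality, and scaling and rounding up preserves it. On metric data, Theorem~\ref{thm:main} therefore supplies every matching that~\cite[Theorem~2]{HK} assumes. We state the strongest case of their result, and check it directly in Appendix~\ref{app:mac}.

\begin{corollary}\label{cor:mac}
On a metric with $n=2^N$ points, Matching Affinity Clustering finds whp a perfectly balanced hierarchy that is a $(2/3-\eps)$-approximation for value. It takes $O(\eps^{-21}\log n\log\log n)$ rounds with $\Ot(n)$ machine space.
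\end{corollary}

\section{Conclusion}

For metrics, the conjecture of Hajiaghayi and Knittel holds with the round complexity of the maximum matching algorithms that motivated it. Our bounds are theoretical, and the exponents of $1/\eps$ and $\log n$ are large. Reducing them is a natural next step. Another is to obtain the same round bound when the metric is given by the shortest paths of a sparse graph.

\appendix

\section{The supporting graph}\label{app:support}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
Let $F\subseteq H$ link $M$, with $w(F)\le\beta B$. Each component of $F$ contains an even number of points covered by $M$, so $F$ contains edge-disjoint paths that pair up these points. Hence $|M_1|\ge|M|$. If Step~2 returns $R$, then
\[
c(R)\le\beta B+\tfrac\lambda2(n-2|M|)-\eps\lambda|M_2|\le c(M).
\]
Assume from now on that it does not. Then $w(R)\le2\beta B/\eps$, and by maximality of $M_2$,
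\begin{equation}\label{eq:sep}
d(v,v')>(1-\eps)\lambda\quad\text{for distinct }v,v'\in U.
\end{equation}

\emph{Size and implementation.} Fact~\ref{f:pc} gives $w(Z_0)=O(\beta^2\eps^{-3})B$. By~\eqref{eq:sep}, each point is within $\lambda/8$ of at most one point of $U$. So one scan collects all pairs needed in Step~4, and that step adds at most $n$ edges. Suppose it adds $j$ edges for a component $K$. If $j=1$, their weight is at most $w(K)/\eps$. If $j\ge2$, their ends in $K$ are pairwise more than $\lambda/2$ apart. Then $w(K)\ge j\lambda/4$, and the added weight is at most $w(K)/2$.

For Step~5, walk around a doubled spanning tree of $K$. Choose the first point, and then choose a point whenever the distance walked since the last choice exceeds $\eps\lambda$. This selects at most $1+2w(K)/(\eps\lambda)\le10w(K)/(\eps\lambda)$ points. Step~6 takes one scan and adds at most $n$ edges, of total weight $O(\lambda|X|b/\eps)=O(\beta^3\eps^{-7})B$. The bounds on $Z$ follow.

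We now change $M$ in four stages. No stage increases its size, and each increases its cost by $O(\eps)B$. In particular, its weight stays below $3B$.

\emph{Stage 1: edges that avoid $U$.} Apply the guarantee of Fact~\ref{f:pc} to $F\cup R$, which has weight at most $3\beta B/\eps$. By the choice of $\phi$, the edges of $R$ that meet the resulting set $Q$ have total weight at most $\eps B$. Process each such edge $aa'$ in turn.
\begin{itemize}
\item If $aa'\in M$, or neither end is matched, do nothing.
\item If exactly one end is matched, replace its edge by $aa'$.
\item If $az,a'z'\in M$, replace these edges by $aa'$ and $zz'$.
\end{itemize}
Each operation costs at most $2d(a,a')$. It leaves $a$ and $a'$ matched together or both unmatched, and later operations do not change this. All edges remain linked by $F\cup R$. Afterwards, an edge of $M$ that avoids $U$ either belongs to $R$ or avoids $Q$. In both cases $Z_0$ links it. Finally, delete all edges longer than $\lambda$, which lowers the cost.

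\emph{Stage 2: paths that end in $U$.} Every matched point of $U$ is an end of an alternating path in $M\triangle R$. For such a path, let $\mu$ and $\nu$ be the weights of its $R$-edges and its $M$-edges. By Stage~1, all its $R$-edges lie in one component of $Z_0$. To \emph{revert} the path is to replace its $M$-edges by its $R$-edges.

If exactly one end is in $U$, reverting preserves the size and changes the cost by $\mu-\nu$. We revert if $\mu\le\nu$. If both ends are in $U$, then $\mu+\nu>(1-\eps)\lambda$ by~\eqref{eq:sep}, and reverting loses one edge. We revert if $\mu\le\eps\lambda$, at cost $\mu+\lambda-\nu\le3\eps\lambda\le4\eps\nu$. The total cost is $O(\eps)B$.

Each remaining edge that meets $U$ now has the form $uv$ with $u\notin U$, $v\in U$ and $d(u,v)\le\lambda$. The component $K$ of $Z_0$ containing $u$ satisfies $w(K)\ge\mu\ge\eps\,d(u,v)$. If $d(u,v)\le\lambda/8$, Step~4 ensures that $Z$ links $uv$. Call the other edges that meet $U$ \emph{long}. There are $O(B/\lambda)$ long edges, and $x(u)$ is defined for each.

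\emph{Stage 3: long edges with the same $x(u)$.} While two long edges $uv$ and $u'v'$ have $x(u)=x(u')$, replace them by $uu'$, which $Z_0$ links. By~\eqref{eq:sep}, this costs
\[
d(u,u')+\lambda-d(u,v)-d(u',v')\le\lambda-d(v,v')+2d(u,u')\le5\eps\lambda.
\]
The total is $O(\eps)B$. The remaining long edges have distinct points $x(u)$.

\emph{Stage 4: moving long edges into $Y$.} Consider the alternating paths of the current $M\triangle R$. We can \emph{release} a matched point $v'\in U$, making it unmatched, as follows. If $v'$ is the only end of its path in $U$, revert the path at cost at most $\mu$. Otherwise delete the edge at $v'$, at cost at most $\lambda\le2(\mu+\nu)$. A release adds only edges of $R$, and removes no edge at another point of $U$. The cost bounds of all possible releases sum to at most $4(w(R)+w(M))=O(\beta B/\eps)$.

For each long edge $uv$ with $v\notin Y$, let $j=\lceil d(x(u),v)/(\eps\lambda)\rceil$, which lies in $[1/\eps+1]$. By maximality in Step~5, all $b$ vertices $(x(u),j,i)$ have mates in $Y$. Pick one such mate $v'$ uniformly at random. Release it if it is matched, and replace $uv$ by $uv'$. Different edges choose from disjoint sets, so the result is a matching, and each point is picked with probability at most $1/b$. The expected cost of the releases is $O(\beta B/(\eps b))=O(\eps)B$. Fix choices that achieve this bound. Since
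\[
d(u,v')\le\eps\lambda+j\eps\lambda\le d(u,v)+3\eps\lambda,
\]
the replacements also cost $O(\eps)B$ in total.

\emph{Support.} Every edge not already known to be linked has the form $uv$, where $v\in Y$, the point $x(u)$ is defined, and both $d(u,v)$ and $d(x(u),v)$ are at most $2\lambda$. If $d(u,v)\le\lambda/8$, Step~4 links it, because the component of $u$ has weight at least $\eps\lambda/8$. Otherwise Step~6 gives $\reach_Z(v)\ge d(u,v)$ and
\[
\reach_Z(u)\ge d(x(u),v)-\eps\lambda\ge d(u,v)-2\eps\lambda\ge d(u,v)/2.\qedhere
\]
\end{proof}

\section{The base graph}\label{app:base}

Attach a segment of length $d(u,v)$ between every two points $u,v$. The path metric of this space extends $d$, and we view $Z$ as a subset of it. For $p\in N_r$, some path of $Z$ leads from $p$ to distance at least $r/4$. It has length at least $\eps r/2$ inside the open ball of radius $\eps r/2$ around $p$. These balls are disjoint, so
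\begin{equation}\label{eq:net}
r|N_r|\le2w(Z)/\eps.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Besides $\Hsp$, the graph has at most $nL(D+1)$ edges. By~\eqref{eq:net}, the backbone paths have total length at most
\[
\sum_r6\alpha r\cdot O\Big(\frac{|N_r|\log n}{D}\Big)=O\Big(\frac{\alpha L\log n}{\eps D}\Big)w(Z).
\]
Since $w(Z)=O(\eps^{-7}\log^3n)B$, this is at most $\eps B$ for large $C$.

Consider a supported edge $uv$ of scale $r$, with representatives $p$ and $q$. These are distinct, and $d(p,q)\le d(u,v)+4\eps r\le2r$. Take the edges $up$ and $qv$. If $pq\in H(Z)$, take it as well. Otherwise $pq$ is hidden, and we take the edges $p\,h(p)$ and $q\,h(q)$. The backbone connects these two hubs. By~\eqref{eq:hidden}, the edges taken have weight at most $4\eps r+2d(p,q)\le3d(u,v)$. Summing over the matching and adding the backbone gives at most $7B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
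For a port $p$ of scale $r$, let $P_p$ be a simple path in $Z$ that starts at $p$ and stops when it first reaches distance $\eps r/4$ from $p$. Paths of the same scale are disjoint. Let $\mathcal P_s$ be the union of the paths of scale $s$. The \emph{fresh part} of $P_p$ is the part outside $\bigcup_{s\le\eps r/100}\mathcal P_s$. Call $p$ \emph{fresh} if this part has length at least $\eps r/8$.

If a point of $Z$ lies in fresh parts of scales $s<r$, then $s>\eps r/100$. So each point lies in $O(\log(1/\eps))$ fresh parts, and
\[
\sum_{p\text{ fresh}}r_p=O(\eps^{-1}\log(1/\eps))\,w(Z).
\]

Now let $p$ be a port of scale $r$ that is not fresh. The map $z\mapsto d(p,z)$ is $1$-Lipschitz and sends $P_p$ onto $[0,\eps r/4]$. The image of the fresh part has measure less than $\eps r/8$. Hence, for some scale $s\le\eps r/100$, the image of $P_p\cap\mathcal P_s$ has measure at least $\eps r/(8L)$. Assign $p$ to the pair $(r,s)$.

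A maximal $5s$-separated subset of this image has at least $\eps r/(80Ls)$ elements. For each element, choose a preimage and the port of scale $s$ whose path contains it. These ports are pairwise at least $5s-\eps s/2>4s$ apart. Each has $D$ points of $N_s$ within distance $2s$, and these sets of neighbors are disjoint. All of them lie within $\eps r/4+3s<\eps r/2$ of $p$.

Thus the open ball of radius $\eps r/2$ around $p$ contains at least $D\eps r/(80Ls)$ points of $N_s$. These balls are disjoint for the ports of scale $r$. By~\eqref{eq:net}, the ports assigned to $(r,s)$ contribute at most
\[
\frac{80L\,s|N_s|}{\eps D}\le\frac{160L}{\eps^2D}\,w(Z)
\]
to $\Psi$. There are at most $L^2$ pairs and $D\ge160L^3/\eps^2$, so the ports that are not fresh contribute at most $w(Z)$.
\end{proof}

\section{Weight approximation}\label{app:price}

The second call in Algorithm~2 has $\beta=7$. Lemmas~\ref{lem:support} and~\ref{lem:pack} therefore give
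\begin{equation}\label{eq:psi}
\Psi=O(\eps^{-8}\log(1/\eps))\,B.
\end{equation}
We will also use $\sum_p\rho_p\le2\Psi$.

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
There are at most $nL$ ports, so $|A_t|\le nLD$. Condition on $\Gamma_t$. A \emph{pattern} specifies, for each color, which ports are matched in that color. There are at most $2^{nLD}$ patterns, and each determines the saturated ports and the set $E_t$.

Fix a pattern. For each edge of its set $E_t$, at least $D/2$ colors leave both ends unmatched. If the pattern occurs, then by maximality the edge received none of those colors. So the pattern occurs with probability at most $2^{-|E_t|}$. A union bound gives $|E_t|\le nLD+n$ with probability at least $1-2^{-n}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:primal}]
We construct a $T$-join in $H_{t+1}^{y^t}$. Take the root edge of every point missed by $M$. For an edge $uv\in M$ of scale $r$ with representatives $p,q$, take $up$, $qv$, and a connection from $p$ to $q$. The connection is the edge $pq$ if it belongs to $H_{t+1}$. Otherwise $pq$ is hidden, and the connection consists of the two port edges. The sum of all these edges modulo $2$ is a $T$-join.

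Each port edge occurs at most once in this sum. So the port edges of saturated ports have total length at most $2\sigma$, where $\sigma=\sum_{p\text{ saturated}}r_p$. Apart from these edges, each connection has length at most $d(p,q)+\eps r$. This is immediate if $pq\in H_{t+1}$ or $pq\notin\Gamma_t$. In the remaining case $pq\in\Gamma_t\setminus E_t$, so one end is saturated, and the other has price at most $d(p,q)$ by~\eqref{eq:hidden}.

Each edge $uv$ therefore accounts for at most $d(u,v)+9\eps r\le(1+18\eps)d(u,v)$. Since $J_t$ is a minimum $T$-join,
\[
\ell_{y^t}(J_t)\le c(M)+18\eps\,w(M)+2\sigma.
\]
Since $A_t\subseteq\Gamma_t$, we also have
\[
\frac\kappa D\sum_{pq\in A_t}\big(y^t_p+y^t_q-d(p,q)\big)\ge\frac{\kappa\eps}{2D}\sum_pr_p\deg_{A_t}(p)\ge\frac{\kappa\eps}{8}\,\sigma=2\sigma.
\]
Subtracting proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Apply Fact~\ref{f:tree} to $H_{I+1}$ with the root added. This gives a tree $\mathcal T$ of total length $\tau(H_{I+1})$ and a map $\pi$.

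For each class $K$, let $S_K$ be the smallest subtree containing the images of its hubs. The map $\pi$ does not stretch the backbone paths, so these subtrees have total length at most $\eps B$. For a port $p$ of class $K$, let $\gamma_p$ be the tree path from $\pi(p)$ to $S_K$. Its length is at most $\rho_p$, since the edge $p\,h(p)$ is in the graph.

Call a tree edge \emph{crowded for $K$} if it lies on more than $\sqrt D$ of the paths $\gamma_p$ of class $K$. Over all classes, the crowded edges have total length at most $2\Psi/\sqrt D$. By~\eqref{eq:psi}, this is at most $\eps B$ for large $C$. Set to zero the lengths of all crowded edges and of all edges of the subtrees $S_K$. The modified tree has total length at least $\tau(H_{I+1})-2\eps B$. Let $y^*_p\in[0,\rho_p]$ be the modified length of $\gamma_p$.

Map the vertex of class $K$ to any vertex of $S_K$. Now every edge of $H_{I+1}^{y^*}$ is at least as long as the modified tree distance between the images of its ends. Each tree edge defines a cut with an odd number of terminals on each side, and $J_t$ must cross that cut. Hence
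\begin{equation}\label{eq:join}
\ell_{y^*}(J_t)\ge\tau(H_{I+1})-2\eps B.
\end{equation}

Say that two ports $p,q$ of class $K$ \emph{conflict} if $\gamma_p$ and $\gamma_q$ share an edge that is not crowded for $K$. Once two such paths meet, they coincide until they reach $S_K$. So every port that conflicts with $p$ uses the last edge of $\gamma_p$ that is not crowded for $K$. Thus $p$ has at most $\sqrt D$ conflicts.

Let $pq\in A_t$. Its two ports lie in the same class. If they do not conflict, all common edges of $\gamma_p$ and $\gamma_q$ have modified length zero, and all their other edges lie on the tree path from $\pi(p)$ to $\pi(q)$. As $pq\in H_{I+1}$, this gives $y_p^*+y_q^*\le d(p,q)$. Only conflicting pairs can contribute positively, so
\[
\frac\kappa D\sum_{pq\in A_t}\big(y_p^*+y_q^*-d(p,q)\big)\le\frac{\kappa}{\sqrt D}\sum_p\rho_p\le\frac{2\kappa\Psi}{\sqrt D}\le\eps B
\]
for large $C$. Combining this with~\eqref{eq:join} proves the lemma.
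\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lag}]
By~\eqref{eq:psi}, $I=O(\eps^{-20}\log^2(1/\eps))=O(\eps^{-21})$.

Let $w(M)\le B$. A subgraph of $\Hsp$ of weight at most $\alpha B$ links $M$. By Lemma~\ref{lem:support}, $Z'$ supports an $O(\eps)$-substitute $M'$ for $M$, and $w(M')\le2B$. By Lemma~\ref{lem:base}, we may apply Lemma~\ref{lem:support} to $M'$ in the second call. So $Z$ supports an $O(\eps)$-substitute $M''$ for $M$. If either call returns a matching $R$ instead, then $\tau(\Hsp\cup R)\le c(R)\le c(M)+O(\eps)B$, and we are done.

Fix a port $p$. Put $g_t=\partial f_t/\partial y_p\in[-\kappa,1]$ and $\eta=\rho_p/(\kappa\sqrt I)$. Projecting onto $[0,\rho_p]$ does not increase the distance to $y_p^*$, so
\[
(y_p^{t+1}-y_p^*)^2\le(y_p^t-y_p^*)^2-2\eta g_t(y_p^*-y_p^t)+\eta^2\kappa^2.
\]
Summing over $t$ gives $\sum_tg_t(y_p^*-y_p^t)\le\rho_p\kappa\sqrt I$. Each $f_t$ is affine, so summing over the ports gives
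\[
\frac1I\sum_{t=1}^I\big(f_t(y^*)-f_t(y^t)\big)\le\frac{2\kappa\Psi}{\sqrt I}\le\eps B.
\]
Lemmas~\ref{lem:primal} and~\ref{lem:dual} now yield
\[
\tau(H_{I+1})\le c(M'')+18\eps\,w(M'')+4\eps B\le c(M)+O(\eps)B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:sparse}]
Run Algorithm~2 in parallel for every power of two $B$ in $[1,nW]$, and every $\lambda$ in a grid covering $[1,\alpha W]$ with consecutive ratios at most $1+\eps$. Let $H$ be the union of the $\Ot(1)$ outputs. By Lemmas~\ref{lem:base} and~\ref{lem:filter}, it has $\Ot(n)$ edges whp.

Let $o_j$ be the minimum of $d_H(M)$ over matchings with $j$ edges. The sequence $o_j$ is convex. Indeed, the symmetric difference of optimal matchings of sizes $j-1$ and $j+1$ contains an augmenting path for the smaller one. Exchanging along it gives two matchings of size $j$, so $2o_j\le o_{j-1}+o_{j+1}$.

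Fix $k\ge1$ and put $\lambda_k=o_k-o_{k-1}$. Then $1\le\lambda_k\le\alpha W$, and convexity gives
\[
d_H(M)-\lambda_k(|M|-k)\ge o_k\quad\text{for every matching }M.
\]
Choose grid values with $\lambda_k/(1+\eps)\le\lambda\le\lambda_k$ and $\OPT_k\le B\le2\OPT_k$. Lemma~\ref{lem:lag}, applied to an optimal $k$-sized matching, gives a matching $M$ with
\[
d_H(M)-\lambda(|M|-k)\le(1+O(\eps))\OPT_k.
\]
Since $d_H(M)\ge0$, the left side is at least
\[
\frac{\lambda}{\lambda_k}\big(d_H(M)-\lambda_k(|M|-k)\big)\ge\frac{o_k}{1+\eps}.
\]
Thus $o_k\le(1+O(\eps))\OPT_k$ for all $k$. The coordinator computes a matching that attains $o_k$. Its true weight is at most $o_k$.

It remains to count resources. The construction of $\Hsp$, the two calls to Algorithm~1, and the two base graphs use $O(1)$ batches of scans, ruling sets and maximal matchings, with all scales processed together. Each iteration of Algorithm~2 uses one broadcast, one batch of maximal matchings, and one scan. Every auxiliary graph has $\Ot(n)$ vertices and $\Ot(n^2)$ edges, and each of its edges is generated from one matrix entry and the broadcast data. In a stream, colors are drawn as the pairs arrive and need not be stored. All other work takes place on the coordinator. This proves Theorem~\ref{thm:sparse}, and Fact~\ref{f:mm} gives Theorem~\ref{thm:main}.
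\end{proof}

\section{Value approximation}\label{app:mac}

\begin{proof}[Proof of Corollary~\ref{cor:mac}]
At level $i$ there are $m=n/2^i$ clusters of equal size. Their pairwise sums of distances form a metric with polynomially bounded integer entries, computable from the previous level in $O(1)$ rounds. We match the clusters using Theorem~\ref{thm:main}, or exactly on one machine once $m\le\sqrt n$. This gives the round bound.

Let $P_i$ be the total distance between points in different clusters of level $i$. A uniformly random perfect matching of the clusters has expected weight $P_i/(m-1)$. So for $m\ge4$,
\[
P_{i+1}\ge\Big(1-\frac{1+\eps}{m-1}\Big)P_i=\frac{n-2^{i+1}}{n-2^i}\Big(1-\frac{\eps}{m-2}\Big)P_i.
\]
Since $\sum_{j\ge2}1/(2^j-2)<1$, we get $P_i\ge(1-\eps)P_0(n-2^i)/(n-1)$ for all $i<N$. The value of the hierarchy is
\[
\sum_{i=0}^{N-1}2^{i+1}(P_i-P_{i+1})=P_0+\sum_{i=0}^{N-1}2^iP_i\ge(1-\eps)\frac{2(n+1)}{3}P_0.
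\]
No hierarchy has value above $nP_0$.
\end{proof}

\end{document}
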